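# Exact Integrability Conditions for Strong Convergence of some Generalized L-Statistics with Borel Transformations

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider statistics $\int g(T_t(F_n))J(t)\,dt$, where $F_n$ is the empirical df, $g$ is only Borel-measurable, and $T_t$ is a linear combination, with fixed nonzero coefficients, of $d$ quantiles whose distinct orders depend smoothly on $t$. We assume that $F^{-1}$ has a positive continuous derivative and that $t\mapsto T_t(F)$ has a nonvanishing derivative. Then $g(T_t(F_n))$ converges almost surely, locally in $L_1$, to $\gamma(t)=g(T_t(F))$ if and only if
$$|\gamma|,\qquad |\gamma|^{3/2},\qquad \gamma^2/\log(2+|\gamma|)\qquad\text{or}\qquad \gamma^2$$
is locally integrable, according as $d=1$, $d=2$, $d=3$ or $d\ge4$. For $g\ge0$ this is also the exact condition for the strong law to hold, with finite limit, for all bounded weights $J$ of compact support. Thus spread statistics built from quasi-ranges need a moment of order $3/2$. For empirical df's of U-statistic structure the strong law can fail with $d=2$, even when the kernel is uniformly distributed and $g$ is an indicator.

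## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. with df $F$. Denote by $F_n$ the empirical df and by $X_{n,1}\le\dots\le X_{n,n}$ the order statistics of the first $n$ observations. For a df $G$ put $G^{-1}(s)=\inf\{x:G(x)\ge s\}$. Janssen, Serfling and Veraverbeke (1984) introduced a class of functionals which includes

$$T(G)=\int_0^1 g(T_t(G))\,J(t)\,dt,\tag{1.1}$$

where each $T_t$ is an L-functional. We shall take

$$T_t(G)=m_G(t)=\sum_{j=1}^d a_j\,G^{-1}(p_j(t)).\tag{1.2}$$

The quasi-range $G^{-1}(1-t)-G^{-1}(t)$, which underlies the spread measures of Bickel and Lehmann (1979), is the leading example.

For $T_t(G)=G^{-1}(t)$, van Zwet (1980) proved a strong law which asks no regularity of $g$. With $J\in L_p$ it suffices that $g$ be Borel and $g\circ F^{-1}\in L_q$, where $p^{-1}+q^{-1}=1$. Helmers, Janssen and Serfling (1988) carried this over to the empirical df $H_n$ of the values of a kernel $h(X_{i_1},\dots,X_{i_m})$ (their Corollary 4.1). For other $T_t$ they obtained a strong law when $g$ is continuous (their Corollary 3.2). Their closing remark refers to technical reports, which we have not seen, for a deterministic theorem on Borel $g$ involving additional modes of convergence.

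Other refinements of the strong law for L-statistics, such as those of Mason (1982) and Aaronson et al. (1996), concern a single quantile under the integral. Results on averages with estimated parameters are also related. Iverson and Randles (1989) impose a continuity condition in the parameter, while Lafaye de Micheaux and Ouimet (2018) admit certain singular summands and obtain convergence in mean.

We ask what becomes of van Zwet's theorem when a Borel function is applied to a combination of several quantiles. Under the smoothness assumptions of Sect. 3, his integrability condition still gives the weak law. The exact condition for almost sure convergence, in the case $q=1$, is local integrability of $\Phi_d(|g\circ m_F|)$, where

$$\Phi_1(x)=x,\qquad \Phi_2(x)=x^{3/2},\qquad \Phi_3(x)=\frac{x^2}{\log(2+x)},\qquad \Phi_d(x)=x^2\quad(d\ge4).\tag{1.3}$$

The condition is necessary for each individual $g\ge 0$.

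The functions (1.3) come from a random walk. As the sample grows, the ranks of $d$ fixed observations perform a walk in $\mathbb Z^d$. These observations contribute a term to the statistic whenever the walk meets the curve $t\mapsto (np_1(t),\dots,np_d(t))$, which has codimension $d-1$. Between the sample sizes $N$ and $2N$ about $N^2$ terms are used, and each recurs about $\sum_{s\le N}s^{-(d-1)/2}$ times. The number of different terms is therefore of order $\Phi_d(N)$. This is $N$ times the expected range of a walk in dimension $d-1$, as found by Dvoretzky and Erdős (1951). A single term of size $N$ is enough to disturb the average.

For $d\ge4$ the walk is transient, and we arrive at the second moment of the complete convergence theorem of Hsu and Robbins (1947) and Erdős (1949). We borrow Erdős's truncation at three levels, and van Zwet's device of approximating $g$ by a continuous function.

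Section 2 contains the probabilistic estimates, stated for uniform order statistics. Section 3 gives the strong law and examples. Section 4 gives its proof and shows that there is no such law for $H_n$ with a general kernel.

## 2. Occupation and Hitting Results

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, with order statistics $U_{n,i}$, and put $U_{n,0}=0$, $U_{n,n+1}=1$. For a vector of ranks $k=(k_1,\dots,k_d)$ write $U_{n,k}=(U_{n,k_1},\dots,U_{n,k_d})$. Vectors carry the maximum norm, and $\lambda$ is Lebesgue measure.

**Assumptions (2.1).** *$A$ is a nondegenerate compact interval. $V_1<\dots<V_d$ are disjoint compact subintervals of $(0,1)$. The functions $\varphi_1,\dots,\varphi_d\in C^1[0,1]$ have nonvanishing derivatives. The functions $p_1,\dots,p_d$ are $C^1$ on an open interval containing $A$, and on that interval*

(a) *$p_j$ takes its values in the interior of $V_j$;*

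(b) *for one index, denoted by $*$, the derivative $p_*'$ does not vanish;*

(c) *$\sum_j\varphi_j'(u_j)p_j'(t_j)\ne0$ for all $u_1,\dots,u_d\in[0,1]$ and all $t_1,\dots,t_d$.*

These assumptions hold throughout the section. They persist if $A$ is slightly enlarged. Positive constants $c,C$ depend only on these data, and sample sizes are tacitly large.

Put $V=\prod V_j$, $p=(p_1,\dots,p_d)$, $\varphi(u)=\sum\varphi_j(u_j)$ and $\mu=\varphi\circ p$. Thus $|\mu'|\ge c$ on $A$. Let
$$\Lambda_n=\{\lceil np(t)\rceil:t\in A\},$$
with the ceiling taken coordinatewise. For $k\in\Lambda_n$ let $w_{n,k}$ be the measure of the set of $t\in A$ which give rise to $k$. Our object is
$$S_n(\psi)=\sum_{k\in\Lambda_n}w_{n,k}\,\psi(Y_{n,k}),\qquad Y_{n,k}=\varphi(U_{n,k}).$$

If $k,k'$ arise from $t,t'$, then
$$|k-k'|\le Cn|t-t'|+1,\qquad n|t-t'|\le C(|k_*-k'_*|+1).\tag{2.2}$$
Hence $w_{n,k}\le C/n$, at most $C$ elements of $\Lambda_n$ share a value of $k_*$, and $|\Lambda_n|\le Cn$.

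We begin with the random walk. Let $\xi_s(u)$ be the vector with coordinates $\#\{i\le s:U_i\le u_j\}$, $1\le j\le d$.

**Lemma 2.1.** *The following hold uniformly in $u\in V$.*

(i) *For every $K$ there are $c_K>0$ and $s_K$ such that $P\{\xi_s(u)=z\}\ge c_Ks^{-d/2}$ whenever $s\ge s_K$, $z\in\mathbb Z^d$ and $|z-su|\le Ks^{1/2}$.*

(ii) *$P\{z+\xi_s(u)\in\Lambda_n\}\le C(1+s)^{-(d-1)/2}$ for all $z\in\mathbb Z^d$ and $s\ge0$.*

*Proof.* The successive differences of $\xi_s(u)$ form a multinomial vector whose $d+1$ cell probabilities are bounded below. So (i) follows from Stirling's formula.

The same formula shows that a multinomial law with $r\ge1$ trials and $i$ cells, of probabilities bounded below, has no atom larger than $Cr^{-(i-1)/2}$. Condition on the coordinate $*$ of $\xi_s(u)$. Except with exponentially small probability it lies between $cs$ and $(1-c)s$. The other coordinates are then determined by two independent multinomial vectors with $d+1$ cells in all, so their joint atoms are at most $Cs^{-(d-1)/2}$. At most $C$ points of $\Lambda_n$ have the required coordinate $*$, and (ii) follows. □

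Let $\Omega_n$ be the event that
$$|n(U_{n,i'}-U_{n,i})-(i'-i)|\le(i'-i)^{1/2}\log^2n\quad\text{for all }0\le i<i'\le n+1,$$
and let $\Omega_n'$ be the event that $U_{n,i+30}-U_{n,i}\ge n^{-1.1}$ for all $i$. The difference $U_{n,i'}-U_{n,i}$ has the law of $U_{n,i'-i}$. Bernstein's inequality and the bound $P\{U_{n,30}\le x\}\le(nx)^{30}$ therefore give
$$P(\Omega_n^c)=O(n^{-K})\ \text{ for every }K,\qquad P(\Omega_n'^{\,c})=O(n^{-2}).\tag{2.3}$$

Let $\ell$ be either $15$ or $\ell_n=\lceil\log^{10}n\rceil$. The *window* of $k\in\Lambda_n$ is the set of ranks strictly between $k_*-\ell$ and $k_*+\ell$. By (2.1.a) it contains no rank $k'_j$ with $k'\in\Lambda_n$ and $j\ne *$.

Let $f_{n,k}$ be the conditional density of $Y_{n,k}$ given the order statistics outside the window. Suppose that several $k$ have values $k_*$ at mutual distance at least $2\ell$. By the Markov property of order statistics, their $Y_{n,k}$ are conditionally independent, with densities $f_{n,k}$, given the order statistics outside all their windows.

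**Lemma 2.2.** (i) *If $\ell=\ell_n$, then $\sum_{k\in\Lambda_n}f_{n,k}\le Cn$ on $\Omega_n$.*

(ii) *If $\ell=15$, then $\sum_{k\in\Lambda_n}f_{n,k}\le Cn^{1.1}\log^5n$ on $\Omega_n\cap\Omega_n'$.*

*Proof.* Conditionally, $U_{n,k_*}$ has a Beta$(\ell,\ell)$ law rescaled to $[U_{n,k_*-\ell},U_{n,k_*+\ell}]$. Let $\Delta_k$ be the length of this interval and put $\sigma_k=\Delta_k\ell^{-1/2}$. Let $\tilde Y_k$ be obtained from $Y_{n,k}$ on replacing $U_{n,k_*}$ by the midpoint of the interval. The Beta$(\ell,\ell)$ density is at most $C\ell^{1/2}\exp\{-4(\ell-1)(x-\frac12)^2\}$, so
$$f_{n,k}(y)\le C\sigma_k^{-1}\exp\{-c(y-\tilde Y_k)^2/\sigma_k^2\}.\tag{2.4}$$

Suppose $\Omega_n$ occurs. Let $k,k'$ arise from $t,t'$, with $r=|k_*-k'_*|\ge\log^5n$. By (2.2), the $j$th arguments of $\varphi$ in $\tilde Y_k$ and $\tilde Y_{k'}$ differ by
$$\frac{k_j-k'_j}{n}+O\Big(\frac{r^{1/2}\log^2n}{n}\Big)=p_j'(t_j)(t-t')+o(r/n)$$
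for some $t_j\in A$. The mean value theorem and (2.1.c) give $|\tilde Y_k-\tilde Y_{k'}|\ge cr/n$. Consequently an interval of length $x$ contains $\tilde Y_k$ for at most $C(nx+\log^5n)$ indices $k$.

In case (i) all $\sigma_k$ are of exact order $n^{-1}\log^5n$. In case (ii) they lie between $cn^{-1.1}$ and $Cn^{-1}\log^2n$. Both assertions follow on summing (2.4), with the $\tilde Y_k$ grouped in consecutive intervals of length $n^{-1}\log^5n$. □

From part (i) and (2.3) we obtain, for bounded Borel $\psi\ge0$,
$$\sum_{k\in\Lambda_n}E\psi(Y_{n,k})\le Cn\int\psi\,d\lambda+n^{-3}\sup\psi.\tag{2.5}$$

Our first theorem bounds the chance that a set is visited during a whole range of sample sizes.

**Theorem 2.1.** *Let $d\ge2$. For every Borel set $B$,*
$$P\{Y_{n,k}\in B\text{ for some }N\le n<2N,\ k\in\Lambda_n\}\le C\Phi_d(N)\lambda(B)+CN^{-2}.\tag{2.6}$$

*Proof.* For $d\ge4$, sum (2.5) over $n$.

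*The case $d=2$.* Put $\delta(u)=\min_{t\in A}|u-p(t)|$. Fix distinct $i,i'<2N$ and condition on $(U_i,U_{i'})=u$. If $u=U_{n,k}$ for some $n,k$ as in (2.6), then for that $n$ and some $j$,
$$\Big|\sum_{l\le n,\ l\ne i,i'}(1\{U_l\le u_j\}-u_j)\Big|\ge N\delta(u)-3.$$
By Kolmogorov's inequality this has conditional probability at most $C/(1+N\delta(u)^2)$. The probability in (2.6) is thus at most
$$CN^2\int_{[0,1]^2}\frac{1_B(\varphi(u))}{1+N\delta(u)^2}\,du.\tag{2.7}$$

If $\varphi(u)=y$ and $|u-p(t)|\le x$, then $|\mu(t)-y|\le Cx$. For given $y$ this confines $t$, and therefore $u_1$, to an interval of length $Cx$. Changing to the variables $(u_1,y)$, we see that $\{u:\delta(u)\le x,\ \varphi(u)\in B\}$ has area at most $Cx\lambda(B)$. Hence (2.7) is at most
$$CN^2\lambda(B)\int_0^\infty\frac{dx}{1+Nx^2}\le CN^{3/2}\lambda(B).$$

*The case $d=3$.* Let $\Lambda_n^+$ be defined from a slightly larger interval having $A$ in its interior. Let $\tau$ be the first $n\ge N$ at which $\Omega_n$ occurs and $Y_{n,k}\in B$ for some $k\in\Lambda_n$. Condition on $U_1,\dots,U_n$ on the event $\tau=n<2N$. Choose such a $k=\lceil np(t)\rceil$ and put $u=U_{n,k}$. Then $u\in V$ and $|u-p(t)|\le N^{-1/3}$.

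At time $n+s$ the rank vector of $u$ is distributed as $k+\xi_s(u)$. Let $s\le N^{1/2}$. As $t'$ ranges over $|t'-t|\le s^{1/2}/N$, the vector $k'=\lceil(n+s)p(t')\rceil$ takes at least $cs^{1/2}$ values in $\Lambda^+_{n+s}$. Each of them satisfies $|k'-k-su|\le Cs^{1/2}$. By Lemma 2.1(i), for $s$ exceeding a constant, the rank vector lies in $\Lambda^+_{n+s}$ with probability at least $c/s$. When it does, the value $\varphi(u)\in B$ occurs again.

The expected number of pairs $(n',k')$ with $N\le n'<3N$, $k'\in\Lambda_{n'}^+$ and $Y_{n',k'}\in B$ is therefore at least $cP\{\tau<2N\}\log N$. By (2.5) it is at most $CN^2\lambda(B)+CN^{-2}$. Together with (2.3), this proves (2.6). □

We now bound the occupation averages almost surely.

**Theorem 2.2.** *Let $\psi\ge0$ be Borel with bounded support, and suppose $\int\Phi_d(\psi)\,d\lambda<\infty$. Then with probability 1*
$$\limsup_{n\to\infty}S_n(\psi)\le C\int\psi\,d\lambda,\tag{2.8}$$
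*where $C$ does not depend on $\psi$.*

*Proof.* For $d=1$ we have $S_n(\psi)\le Cn^{-1}\sum_{i\le n}\psi(\varphi(U_i))$, and Kolmogorov's strong law applies.

Let $d\ge2$, so that $\int\psi^{3/2}d\lambda<\infty$. Put $M=n^{0.9}$. For either choice of $\ell$, split $\Lambda_n$ into at most $C\ell$ classes, within each of which the values $k_*$ are at least $2\ell$ apart.

*Small terms.* Take $\ell=\ell_n$ and $Z_k=\min(\psi(Y_{n,k}),M)$. Independent variables with values in $[0,M]$ satisfy
$$P\Big\{\sum Z_k>2\sum EZ_k+Mx\Big\}\le e^{-x},$$
because $E\exp(Z_k/M)\le\exp(2EZ_k/M)$. Apply this conditionally in each class, with $x=3\log n$. By Lemma 2.2(i), (2.3) and the Borel-Cantelli lemma, almost surely for all large $n$,
$$\sum_kZ_k\le2\int\psi\sum_kf_{n,k}\,d\lambda+C\ell_nM\log n\le Cn\int\psi\,d\lambda+o(n).\tag{2.9}$$

*The number of large terms.* Take $\ell=15$, and let $\pi_k$ be the integral of $f_{n,k}$ over $\{\psi>M\}$. This set has measure $O(n^{-1.35})$. By Lemma 2.2(ii), $\sum\pi_k\le n^{-1/5}$ on $\Omega_n\cap\Omega_n'$ for large $n$.

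Within a class, the conditional probability that ten or more terms exceed $M$ is at most the tenth power of the sum of its $\pi_k$. So the probability that this happens in some class is $O(n^{-2})$. Almost surely, for all large $n$, at most $C$ of the terms $\psi(Y_{n,k})$ exceed $M$.

*The largest term.* We have $2\Phi_d(x)\le\Phi_d(2x)\le4\Phi_d(x)$. Hence $\sum_i\Phi_d(2^i)\lambda\{\psi>\varepsilon2^i\}<\infty$ for every $\varepsilon>0$. Theorem 2.1, applied with $N=2^i$, gives $\max_k\psi(Y_{n,k})=o(n)$ almost surely.

The terms exceeding $M$ thus have sum $o(n)$. Now (2.8) follows from (2.9) and $w_{n,k}\le C/n$. □

The converse rests on a second moment estimate.

**Theorem 2.3.** *Let $\psi:\mathbb R\to[0,\infty)$ be Borel. Suppose $\int_I\Phi_d(\psi)\,d\lambda=\infty$ for a compact interval $I$ in the interior of $\mu(A)$. Then $\limsup_nS_n(\psi)=\infty$ with probability 1.*

*Proof.* For $d=1$, almost surely $S_n(\psi)\ge cn^{-1}\sum_{i\le n}(\psi1_I)(\varphi(U_i))$ for large $n$, and the right side tends to infinity. Let $d\ge2$.

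*Step 1: a lower bound for the mean.* The density of $U_{n,k}$ at $u\in V$ is
$$n(n-1)\cdots(n-d+1)\,P\{\xi_{n-d}(u)=(k_1-1,\dots,k_d-d)\}.$$
By Lemma 2.1(i), it is at least $cn^{d/2}$ within any fixed multiple of $n^{-1/2}$ from $k/n$. Replace the variable $u_*$ by $y=\varphi(u)$, and integrate the other $d-1$ coordinates over intervals of length $n^{-1/2}$. It follows that the law of $Y_{n,k}$, restricted to the event $U_{n,k}\in V$, has density at least $cn^{1/2}$ on $|y-\varphi(k/n)|\le n^{-1/2}$.

Let $y=\mu(t)\in I$. For a small constant $c_1$, every $k$ arising from $[t-c_1n^{-1/2},t+c_1n^{-1/2}]$ satisfies $|y-\varphi(k/n)|\le n^{-1/2}$. There are at most $Cn^{1/2}$ such $k$. Their weights are at most $C/n$ and have sum at least $2c_1n^{-1/2}$. So, for a suitable constant $c_0>0$, at least $cn^{1/2}$ of them have $w_{n,k}\ge c_0/n$.

Call $k$ *heavy* if $w_{n,k}\ge c_0/n$. We have shown that
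$$\sum_{k\text{ heavy}}P\{U_{n,k}\in V,\ Y_{n,k}\in B\}\ge cn\lambda(B)\quad\text{for all Borel }B\subset I.\tag{2.10}$$

*Step 2: two visits.* Fix $n$, $k\in\Lambda_n$ and $n'=n+s$ with $s\ge0$. Put $u=U_{n,k}$, and let $r$ be the rank vector of $u$ at time $n'$. Given $u$, the vector $r$ is distributed as $k+\xi_s(u)$. Given $(u,r)$, the other observations up to time $n'$ form independent uniform samples in the $d+1$ intervals cut out by $u$.

With $\ell=\ell_{n'}$, we claim that for $u\in V$ and every Borel $B$,
$$\sum_{k'\in\Lambda_{n'},\,k'\ne r}P\{Y_{n',k'}\in B\mid u,r\}\le Cn'\lambda(B)\big(1+\ell\,1\{\operatorname{dist}(r,\Lambda_{n'})\le\ell^2\}\big)+Cn'P(\Omega_{n'}^c\mid u,r).\tag{2.11}$$
We may assume $|r/n'-u|\le n'^{-1/3}$, since otherwise the last conditional probability equals 1.

If the window of $k'$ contains no $r_j$, the corresponding term equals $E[\int_Bf_{n',k'}\,d\lambda\mid u,r]$. Lemma 2.2(i) bounds the sum of these terms as required.

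At most $C\ell$ indices $k'\ne r$ remain. For each, choose $j$ with $|k'_j-r_j|=|k'-r|=:D\ge1$, and condition further on $U_{n',k'_i}$ for $i\ne j$. Count $0$ and $n'+1$ among the conditioned ranks. The nearest conditioned rank on one side of $k'_j$ is $r_j$. On the other side it lies at a distance $D'\ge cn'$, because the $V_i$ are disjoint compact subsets of $(0,1)$.

Thus $U_{n',k'_j}$ has a rescaled Beta law with parameters $D$ and $D'$. Before rescaling, its density is at most
$$C(D+D')^{3/2}(DD')^{-1/2}\le Cn'D^{-1/2}.$$
The interval to which it is rescaled has length at least $c$ on $\Omega_{n'}$. The term in question is therefore at most $Cn'D^{-1/2}\lambda(B)+P(\Omega_{n'}^c\mid u,r)$. If $\operatorname{dist}(r,\Lambda_{n'})>\ell^2$, then $D^{-1/2}\le1/\ell$ for every $k'$. This proves (2.11).

We shall also use the following consequence of Lemma 2.1(ii): for $u\in V$,
$$P\{\operatorname{dist}(r,\Lambda_{n'})\le\ell^2\mid u\}\le C\ell^{2d}(1+s)^{-1/2}.\tag{2.12}$$

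*Step 3: infinitely many visits.* Fix $K>0$. The sets
$$B_i=\{y\in I:K2^i\le\psi(y)<K2^{i+1}\}$$
are disjoint. For a large fixed $i_0$, the hypothesis gives
$$v_L:=\sum_{i=i_0}^L\Phi_d(2^i)\lambda(B_i)\to\infty,\qquad L\to\infty.$$
Put $G_i=4^i/\Phi_d(2^i)\ge1$. By (1.3),
$$\sum_{0\le s\le2^i}(1+s)^{-(d-1)/2}\le CG_i.\tag{2.13}$$
Define
$$R_L=\sum_{i=i_0}^L\ G_i^{-1}\sum_{2^i\le n<2^{i+1}}\ \sum_{k\text{ heavy}}1\{U_{n,k}\in V,\ Y_{n,k}\in B_i\}.$$
By (2.10), $ER_L\ge cv_L$.

To bound $ER_L^2$, fix one visit $(i,n,k)$ and condition on $u=U_{n,k}$. We sum the weighted conditional probabilities of the visits $(i',n',k')$ with $n'\ge n$.

If $k'=r$, the two values of $Y$ coincide, which forces $i'=i$. By Lemma 2.1(ii) and (2.13), these visits contribute at most $C$.

For $k'\ne r$ use (2.11) and (2.12). The sum of $\ell_{n'}^{2d+1}(1+s)^{-1/2}$ over the block $2^{i'}\le n'<2^{i'+1}$, $n'\ge n$, is at most $C2^{i'}$. So the first term of (2.11) contributes at most $CG_{i'}^{-1}4^{i'}\lambda(B_{i'})$ for this block, and at most $Cv_L$ in all.

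The last term of (2.11), after taking expectations and summing over all $n,k,n'$, gives at most $C\sum n'^3P(\Omega_{n'}^c)<\infty$. Hence, for large $L$,
$$ER_L^2\le C(1+v_L)ER_L+C\le C(ER_L)^2.$$

By the Paley-Zygmund inequality, the increasing sequence $R_L$ tends to infinity with positive probability. On that event there are infinitely many visits, and each gives $S_n(\psi)\ge c_0K/2$. The Hewitt-Savage law now yields $\limsup S_n(\psi)\ge c_0K/2$ almost surely. Since $K$ is arbitrary, the proof is complete. □

## 3. An Exact Strong Law for Generalized L-Statistics

We return to the function $m_G$ of (1.2). The conditions on $m_G$ and $F$ are as follows. No regularity is required of $g$.

**Assumptions (3.1).** *$A_0\subset(0,1)$ is an open interval, and*

(a) *$a_1,\dots,a_d$ are nonzero constants;*

(b) *$p_1,\dots,p_d$ are $C^1$ on $A_0$, with $0<p_1(t)<\dots<p_d(t)<1$;*

(c) *$F^{-1}$ has a positive continuous derivative on an open set containing $\bigcup_jp_j(A_0)$;*

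(d) *$m_F'(t)\ne0$ for $t\in A_0$.*

Some of the $p_j$ may be constant. Condition (c) holds if $F$ is concentrated on an open interval and has a positive continuous density there.

**Theorem 3.1.** *Suppose Assumptions (3.1) hold. Let $g:\mathbb R\to\mathbb R$ be Borel and $1\le q<\infty$. For compact $A\subset A_0$ put*
$$D_n(A)=\int_A|g(m_{F_n}(t))-g(m_F(t))|^q\,dt.$$

(i) *If $|g\circ m_F|^q$ is locally integrable on $A_0$, then $D_n(A)\to0$ in probability for every such $A$.*

(ii) *$D_n(A)\to0$ with probability 1 for every such $A$ if and only if*
$$\Phi_d(|g\circ m_F|^q)\ \text{ is locally integrable on }A_0.\tag{3.2}$$

(iii) *If the function in (3.2) is integrable over no neighborhood of a point $t_0\in A_0$, then for every neighborhood $A\subset A_0$ of $t_0$, with probability 1,*
$$\limsup_{n\to\infty}\int_A|g(m_{F_n}(t))|^q\,dt=\infty.$$

The proof is given in Sect. 4. We first deduce the strong law with weights of van Zwet's kind. Let $T_n$ be the functional (1.1) with $J_n$ in place of $J$.

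**Corollary 3.1.** *Suppose Assumptions (3.1) hold, and let $1<p\le\infty$, $p^{-1}+q^{-1}=1$. Let $J$ and all $J_n$ vanish outside one compact subset of $A_0$. Assume $J\in L_p$, $\sup_n\|J_n\|_p<\infty$, and $\int_0^xJ_n\to\int_0^xJ$ for all $x$. If (3.2) holds, then $T_n(F_n)\to T(F)$ with probability 1.*

*Proof.* Hölder's inequality and Theorem 3.1(ii) give $T_n(F_n)-T_n(F)\to0$. Since step functions are dense in $L_q$, the assumptions on $J_n$ give $T_n(F)\to T(F)$. □

**Corollary 3.2.** *Suppose Assumptions (3.1) hold and $g\ge0$ is Borel. The following are equivalent.*

(i) *For every bounded measurable $J$ with compact support in $A_0$, $T(F)$ is finite and $T(F_n)\to T(F)$ with probability 1.*

(ii) *$\Phi_d(g\circ m_F)$ is locally integrable on $A_0$.*

*Proof.* Use Corollary 3.1 with $p=\infty$, and Theorem 3.1(iii) with $q=1$ and $J=1_A$. □

**Examples 3.1.** Let $F$ be concentrated on an open interval, with a positive continuous density there.

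(i) *Spread statistics.* Take $m_G(t)=G^{-1}(1-t)-G^{-1}(t)$ on $A_0=(0,\frac12)$. Here $d=2$, and (3.1.d) is automatic. For $0<\alpha<\beta<\frac12$, with probability 1,
$$\frac1n\sum_{\alpha n<k\le\beta n}g(X_{n,n+1-k}-X_{n,k})\to\int_\alpha^\beta g(F^{-1}(1-t)-F^{-1}(t))\,dt\tag{3.3}$$
whenever $|g|^{3/2}$ is locally Lebesgue integrable. If $g$ is also bounded near $0$, one may take $\beta=\frac12$, as in the functional of Bickel and Lehmann.

Now let $g(y)=|y-m_F(t_0)|^{-\theta}$, with $\alpha<t_0<\beta$, $0<\theta<1$, and value $0$ at the singularity. Then (3.3) always holds in probability. It holds almost surely if $\theta<2/3$. If $\theta\ge2/3$, its left side is almost surely unbounded. In particular, continuity of $g$ cannot simply be deleted from Corollary 3.2 of Helmers, Janssen and Serfling (1988), even for uniform observations.

(ii) *Deviations from the median.* Take $m_G(t)=G^{-1}(t)-G^{-1}(\frac12)$ on $A_0=(\frac12,1)$. Let $g\ge0$ vanish outside a compact subset of $m_F(A_0)$. Then $n^{-1}\sum_{i\le n}g(X_i-F_n^{-1}(\frac12))$ has a finite almost sure limit if and only if
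$$E\big[g(X_1-F^{-1}(\tfrac12))^{3/2}\big]<\infty.$$
With the true median in place of the estimate, the first moment would suffice.

(iii) *Skewness.* Take $m_G(t)=G^{-1}(t)+G^{-1}(1-t)-2G^{-1}(\frac12)$ on $(0,\frac12)$. Condition (3.1.d) holds, for instance, for the exponential distribution. Here $d=3$, and the criterion for $g\ge0$ is local integrability of $g^2/\log(2+g)$ on the range of $m_F$.

(iv) *Tail length.* Take the quasi-range minus a nonzero multiple of the interquartile range, on $(0,\frac14)$. Here $d=4$, and the criterion for $g\ge0$ is local square integrability on the range of $m_F$.

## 4. Proof and Limits to Extension

*Proof of Theorem 3.1.* We may take $X_i=F^{-1}(U_i)$, so that $F_n^{-1}(s)=F^{-1}(U_{n,\lceil ns\rceil})$.

Fix $t_0\in A_0$. By (3.1.d), some $p_j'(t_0)$ is nonzero. Choose short disjoint compact intervals $V_j$ centered at $p_j(t_0)$. Let $\varphi_j=a_jF^{-1}$ on $V_j$, and continue it linearly to a $C^1$ function on $[0,1]$. If the $V_j$ are short enough, every sufficiently short compact interval $A$ centered at $t_0$ satisfies Assumptions (2.1), and $\mu=m_F$ on $A$.

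By the Glivenko-Cantelli theorem, almost surely $m_{F_n}\to m_F$ uniformly on $A$, and for all large $n$,
$$\int_A\psi(m_{F_n}(t))\,dt=S_n(\psi)\quad\text{for every }\psi.\tag{4.1}$$
By compactness it is enough to treat these intervals $A$. The map $m_F$ is a $C^1$ diffeomorphism of $A_0$ onto its image, so local integrability in $t$ and in $y=m_F(t)$ are equivalent.

Part (iii) now follows from (4.1) and Theorem 2.3, with $\psi=|g|^q$.

This also gives the necessity in (ii). If (3.2) fails, choose $t_0$ as in (iii). If $|g\circ m_F|^q$ is integrable on $A$, then (iii) excludes $D_n(A)\to0$. If it is not, then $D_n(A)=\infty$ for every $n$, because $g\circ m_{F_n}$ takes only finitely many values.

For the remaining assertions, let $I\subset m_F(A_0)$ be a compact interval having $m_F(A)$ in its interior. We may set $g=0$ outside $I$. Given $\varepsilon>0$, choose a continuous $\tilde g$ of compact support such that $\psi=|g-\tilde g|^q$ has $\int\psi\,d\lambda<\varepsilon$. Then $\int_A\psi\circ m_F\le C\varepsilon$, and almost surely $\tilde g\circ m_{F_n}\to\tilde g\circ m_F$ uniformly on $A$. Thus, almost surely,
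$$D_n(A)\le3^{q-1}\big(S_n(\psi)+C\varepsilon\big)+o(1).\tag{4.2}$$

Under (3.2) we have $\int\Phi_d(\psi)\,d\lambda<\infty$, so Theorem 2.2 gives $\limsup S_n(\psi)\le C\varepsilon$. Letting $\varepsilon\to0$ along a sequence proves the sufficiency in (ii).

Under the assumption of (i), inequality (2.5) gives $ES_n(\min(\psi,n))\le C\varepsilon+o(1)$ and
$$P\{\max_k\psi(Y_{n,k})>n\}\le Cn\lambda\{\psi>n\}+n^{-3}\to0.$$
Markov's inequality and (4.2) prove (i). □

**Remark 4.1.** (i) Conditions (3.1.c) and (3.1.d) cannot just be omitted, even for bounded $g$. Let $F$ be the Cantor distribution, take the quasi-range, and let $g(y)$ indicate that $(1-y)/2$ belongs to the Cantor set. By symmetry, $g\circ m_F=1$ almost everywhere on $(0,\frac12)$. For $i\ne j$, however, $(X_i+1-X_j)/2$ has independent ternary digits, each equal to 1 with probability $\frac12$. So $g(X_j-X_i)=0$ almost surely.

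Similarly, $G^{-1}(t)+G^{-1}(1-t)$ vanishes identically at the standard normal df, and the law fails for the indicator of $\{0\}$.

(ii) We have not treated coefficients $a_j$ depending on $t$, an integral component in $T_t$, or, in general, weights reaching the ends of $A_0$. For $g$ of both signs, our converse concerns $|g|$ and convergence in norm.

Finally we consider the empirical df $H_n$ of the values $h(X_{i_1},\dots,X_{i_m})$ over all $m$-tuples of distinct indices. Let $H_F$ be the df of $h(X_1,\dots,X_m)$. As in Helmers, Janssen and Serfling (1988), $h$ need not be symmetric. Their strong law for one quantile and Borel $g$ holds for every kernel. With two quantiles, even boundedness of $g$ is not enough.

**Theorem 4.1.** *Let $m\ge2$, $\varepsilon>0$, and let $F$ be uniform on $(0,1)$. There are a Borel kernel $h$ with $H_F$ uniform on $[-1,1]$ and an open set $B$ with $\lambda(B)<\varepsilon$ such that, for every compact interval $A\subset(0,\frac12)$, with probability 1,*
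$$\int_A1_B\big(H_n^{-1}(1-t)-H_n^{-1}(t)\big)\,dt=\lambda(A)\quad\text{for infinitely many }n.$$
*The corresponding integral for $H_F$ is less than $\varepsilon/4$.*

*Proof.* The last assertion holds because $H_F^{-1}(1-t)-H_F^{-1}(t)=2-4t$. It suffices to take $m=2$, since unused arguments do not change $H_n$.

*The kernel.* Fix integers $M_k\ge10$ with $\sum20/M_k<\varepsilon$. Integers $N_k\ge2$ will be chosen recursively. From one uniform observation $x$ extract, by Borel maps, independent uniformly distributed variables
$$s(x)\in\{-1,1\},\qquad \alpha_k(x)\in[0,1),\qquad \beta_k(x),\gamma_k(x)\in\{0,\dots,M_k-1\},\qquad k\ge1.$$
For a pair $(x,y)$ put
$$b_k=(\gamma_k(x)+\beta_k(y))\bmod M_k,$$
$$c_k=(\lfloor N_k\alpha_k(x)\rfloor+b_k)\bmod N_k,\qquad e_k=(s(x)b_k)\bmod M_k.$$
Let $Z(x,y)\in[0,1]$ have the digits $c_1,e_1,c_2,e_2,\dots$ in the mixed base $N_1,M_1,N_2,M_2,\dots$. Set
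$$h(x,y)=s(x)(1-Z(x,y)).$$
For two independent observations the digits are independent and uniform, given the sign. Hence $H_F$ is uniform on $[-1,1]$.

Put $K_k=\prod_{l<k}N_lM_l$. Let $B_k$ be the set of $z\in(0,2)$ for which $K_kN_kz$ is at distance less than $5/M_k$ from an integer. Then $B=\bigcup B_k$ is open and $\lambda(B)<\varepsilon$.

*Choice of $N_k$.* Suppose $N_1,\dots,N_{k-1}$ have been chosen. Put $\Pi_k=M_1\cdots M_k$, and take $\eta_k>0$ with
$$8\eta_k^2(K_kM_k)^3\Pi_k^2\le2^{-k}.$$
Let $\tau_k$ be the first $n>k$ at which each of the $\Pi_k$ values of $(\beta_1,\dots,\beta_k)$ has a count among $X_1,\dots,X_n$ within $\eta_kn^{1/2}-1$ of $n/\Pi_k$. By the central limit theorem and the Hewitt-Savage law, $\tau_k<\infty$ almost surely.

Now take $N_k$ so large that, with probability at least $1-2^{-k}$,
$$\text{the sets }\lfloor N_k\alpha_k(X_i)\rfloor+\{0,\dots,M_k-1\},\ i\le\tau_k,\text{ are disjoint subsets of }\{0,\dots,N_k-1\}.\tag{4.3}$$

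*The order of the kernel values.* Let $n=\tau_k$, and consider the pairs $(i,j)$, $i\ne j$, with a given sign $s(X_i)$. The prefix $(c_l,e_l)_{l<k}$ takes $K_k$ values, and is in one-to-one correspondence with $(\lfloor N_l\alpha_l(X_i)\rfloor,b_l)_{l<k}$. On the event (4.3), sorting the pairs by $Z$ sorts them first by prefix, then by $\alpha_k(X_i)$, and then by $b_k$.

A *run* is the set of pairs with a given prefix, a given index $i$ compatible with that prefix, and a given $b_k$. Number the runs $0,1,2,\dots$ in the order just described, including empty ones. Run $\nu$ then has $b_k\equiv\nu\pmod{M_k}$. Its size is
$$\#\{j\le n,\ j\ne i:\ \beta_l(X_j)\equiv b_l-\gamma_l(X_i)\pmod{M_l}\text{ for all }l\le k\}.$$

Condition on all the signs, $\alpha$'s and $\beta$'s. These determine $n$ and the numbering. For a fixed prefix and a fixed $b_k$, the run sizes are independent as $i$ varies. They have mean $\rho=(n-1)/\Pi_k$ and differ from it by at most $\eta_kn^{1/2}$. By Kolmogorov's inequality, their centered partial sums reach $\rho/(K_kM_k)$ in absolute value with probability at most $4\eta_k^2(K_kM_k\Pi_k)^2$.

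There are $K_kM_k$ such sequences for each sign. So, except with probability $2^{-k}$, for both signs and all $\nu$ the total size of the first $\nu$ runs differs from $\nu\rho$ by less than $\rho$. The pair of rank $r$ then lies in a run whose number belongs to $(r/\rho-2,\,r/\rho+1)$.

*Conclusion.* Let $Z_r^+$ and $Z_r^-$ be the $r$th smallest values of $Z$ for the two signs. On the events above, their values of $b_k$ differ by at most 2 modulo $M_k$. Their digits $e_k$ therefore have a sum within 2 of a multiple of $M_k$. Thus $K_kN_k(Z_r^++Z_r^-)$ is within $4/M_k$ of an integer.

The $r$th largest minus the $r$th smallest kernel value is $2-Z_r^+-Z_r^-$. It therefore belongs to $B_k$, provided each sign has at least $r$ pairs. By the Borel-Cantelli lemma, almost surely this holds at $n=\tau_k$ for all large $k$.

The proportion of each sign tends to $\frac12$, so the proviso eventually covers all $r=\lceil n(n-1)t\rceil$ with $t\in A$. For all but finitely many such $t$, the difference just considered is $H_n^{-1}(1-t)-H_n^{-1}(t)$. This proves the theorem. □
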